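\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Latent Noise Injection without an Accurate Flow:\\ Sharp Error Bounds and the Optimal Privacy--Fidelity Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Noise Injection, due to Shen and Tian, builds a synthetic record by adding Gaussian noise of variance $1-w$ to the latent code of a real one. Their main theorem bounds the gap between the synthetic and the original estimate by $O_p(\delta_1^2+\delta_1\sqrt{1-w})+o_p(n^{-1/2})$, where $\delta_1$ is the error of the trained flow. In high dimension this calls for a nearly parametric flow, and the privacy parameter $\epsilon$ grows like a power of $n$.

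We remove the flow error from the bound. If each record's weight is drawn secretly from a suitable law with mean $w$, then post-processing the release gives $n$ synthetic records that reproduce all smooth estimators up to $O_p(\sqrt{(1-w)/n})$, however inaccurate the flow is. The release satisfies pure local differential privacy with $\epsilon$ logarithmic in $1/(1-w)$. For $\epsilon\ge1$ the resulting error, $n^{-1/2}e^{-\epsilon/(d+2)}$, is optimal among all locally private mechanisms. Hence synthetic and original estimators can be asymptotically equivalent if and only if $\epsilon_n\to\infty$, at any speed. For the original constant weight, we find the sharp error of the plug-in estimator, and a necessary and sufficient condition for any post-processing to achieve equivalence.
\end{abstract}

\section{Introduction}

A synthetic dataset supports inference when a standard analysis of it returns what the confidential data would have returned. Sampling from a fitted generative model seldom achieves this, since the error of the model enters every downstream estimate. Shen and Tian \cite{ST} therefore tie each synthetic record to a real one. They encode the record with a Normalizing Flow $\hat f$, mix the code with Gaussian noise using a weight $w$, and decode the result.

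Let $\hat P$ and $\hat P_w$ be the empirical distributions of the $n$ real and the $n$ synthetic records in $\mathbb R^d$. Suppose the flow is trained on independent data and has error $\delta_1$. For a smooth functional $\theta$, Theorem~1 of \cite{ST} states that, as $\delta_1\to0$ and $w\to1$,
\begin{equation}\label{eq:ST}
\theta(\hat P_w)-\theta(\hat P)=O_p\big(\delta_1^2+\delta_1\sqrt{1-w}\big)+o_p(n^{-1/2}).
\end{equation}
Call two estimators \emph{equivalent} if they differ by $o_p(n^{-1/2})$. At the recommended noise level $1-w\asymp n^{-2/d}$, the bound (\ref{eq:ST}) yields equivalence only if $\delta_1=o(n^{1/d-1/2})$. The accompanying local differential privacy (Local DP) guarantee then has $\epsilon\asymp n^{2/d}$.

The closest guarantees for other locally private releases concern rates of convergence. Following Duchi, Jordan and Wainwright \cite{DJW}, Randrianarisoa, Steinberger and Szab\'o \cite{RSS} give a univariate release that is rate-optimal for many functionals at once. Albert et al.\ \cite{ACLS} show that, uniformly over Sobolev queries of order $\beta$, the root-$n$ rate is attainable for $\beta>d$ and unattainable for $\beta<d$. Liu, Chang and Hu \cite{LCH} treat $\beta=d$. These results determine the error for population quantities up to constants when $\epsilon$ is bounded, so they do not give equivalence. For a single query, staircase noise has an error that decays exponentially in $\epsilon$, with variance of order $e^{-2\epsilon/3}$ in one dimension \cite{GV,GKOV}. With a trusted curator, optimal synthetic data for smooth queries are studied in \cite{DHZ}.

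Our contribution has three parts.
\begin{enumerate}
\item For the unchanged mechanism we replace (\ref{eq:ST}) by a sharp bound (Theorem~\ref{thm:plug}). We also determine exactly when some post-processing of its output achieves equivalence (Theorem~\ref{thm:const}).
\item Our main result is that, with a random weight and post-processing, the right side of (\ref{eq:ST}) becomes $O_p(\sqrt{(1-w)/n})$, with no assumption on the accuracy of the flow (Theorem~\ref{thm:main}). The privacy parameter improves exponentially as well (Theorem~\ref{thm:priv}).
\item The resulting trade-off is optimal among all Local DP mechanisms. With one more bit per record it holds for every $\beta>d$ when $d\ge2$ (Theorem~\ref{thm:opt}).
\end{enumerate}

Several ingredients are borrowed. In latent space the constant-weight mechanism is the Ornstein--Uhlenbeck mechanism of \cite{BBGG}. Theorem~\ref{thm:const} uses deconvolution kernels \cite{SC} and oscillating alternatives \cite{Fan}. Laplace noise is known to be inverted by a differential operator \cite{HT,CDDFF}, and Lu, Chen and Qiu \cite{LCQ} use zero-inflated Laplace noise for general-purpose private estimation. Our atom at weight zero is a form of randomized response \cite{Warner}, and random noise scales appear in \cite{R2DP}. Our calibration step is a version of the projection mechanism \cite{NTZ}. Our lower bound for private mechanisms starts from the conditional independence argument used in \cite{CSS}. To our knowledge, no earlier release attains the optimal dependence on $\epsilon$ for all smooth statistics at once.

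Section~2 describes the method and states the theorems, Section~3 compares the guarantees, and Section~4 discusses limitations. All proofs are in the Appendix.

\section{Method}

\subsection{Normalizing Flows and Latent Noise Injection}

Write $\gamma=N(0,\mathbf I_d)$, $Qg=\int g\,dQ$ and $\br u=1+|u|$. Let $B_R$ be the closed ball of radius $R$ about the origin. A flow is a homeomorphism $\hat f$ of $\mathbb R^d$, known to the analyst. Given records $X_1,\dots,X_n$, put
\begin{equation}\label{eq:mech}
U_i=\hat f^{-1}(X_i),\qquad V_i=\sqrt{W_i}\,U_i+\sqrt{1-W_i}\,Z_i,\qquad \tilde X_i=\hat f(V_i).
\end{equation}
The noises $Z_i\sim\gamma$ and the identically distributed weights $W_i\in[0,1]$ are independent of each other, of the data and of the flow. We write $w=EW_i$, and $\hat P_w$ for the empirical distribution of the $\tilde X_i$. The mechanism of \cite{ST} is the case $W_i\equiv w$. For any law of the weights, $\tilde X_i$ has the same distribution as $X_i$ when $U_i\sim\gamma$.

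As in the proof of (\ref{eq:ST}), the basic quantity is the average of an influence function $l$. Its latent form is $g=l\circ\hat f$. Fix $\kappa\ge0$. For an integer $\beta\geq 0$ and $g\in C^\beta(\mathbb R^d)$, let $\|g\|_\beta$ be the least constant such that all partial derivatives of order at most $\beta$ are bounded by $\|g\|_\beta\br u^\kappa$.

Fix also $M\ge2\int\br u^{2\kappa+4}d\gamma$. Let $\mathcal P(\delta_1)$ be the set of laws $P_X$ for which $U=\hat f^{-1}(X)$ satisfies
\[
E\br U^{2\kappa+4}\le M,\qquad E|U-Z_0|^2\le\delta_1^2\quad\text{for some coupling with }Z_0\sim\gamma .
\]
This is weaker than the assumption of \cite{ST}. If $X=f(Z_0)$ with $f$ and $\hat f^{-1}$ Lipschitz, one may take $\delta_1=\mathrm{Lip}(\hat f^{-1})\|\hat f-f\|_{L^2(\gamma)}$, and $U$ has all moments because it is a Lipschitz function of $Z_0$.

Unless stated otherwise, the positive constants $c,C$ depend only on $d,\kappa,M,\beta$ and on the parameters $k,R$ introduced next.

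\subsection{Our Contribution}

\subsubsection{Synthetic Data Generation}

Choose an integer $k\ge1$ and numbers $t\in(0,1]$ and $a>0$. With $G\sim\mathrm{Gamma}(k,1)$, let
\begin{equation}\label{eq:W}
W=\begin{cases}0&\text{with probability }a/(1+a),\\ e^{-2tG}&\text{with probability }1/(1+a),\end{cases}
\qquad\qquad \rho=t+a+a^2 .
\end{equation}
Then $1-w\le a+2kt$. For the default choice $a=t$ we also have $1-w\ge t/2$, so that $\rho\le6(1-w)$.

This law is chosen because its effect can be undone exactly. With $L=\Delta-u\cdot\nabla$, the inverse is
\begin{equation}\label{eq:A}
Ag=(1+a)(I-tL)^kg-a\,\gamma g .
\end{equation}
An analyst can apply $A$ directly. Alternatively, the correction can be built into the data once, after which ordinary estimators can be used.

For the second option, suppose the records lie in a known compact set $\mathcal X$ with $\mathcal U=\hat f^{-1}(\mathcal X)\subset B_R$. For real $\beta>d/2$ and $j\in\mathbb Z^d$, set
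\[
e_j(u)=\exp\{\mathrm i\pi\,j\cdot u/(R+1)\},\qquad \phi(u)=\big(\br j^{-\beta}e_j(u)\big)_j\in\ell^2(\mathbb Z^d).
\]

\medskip\noindent\textbf{Algorithm 1 (Randomized Latent Noise Injection).}
\begin{enumerate}
\item Release $\tilde X_1,\dots,\tilde X_n$ from (\ref{eq:mech}) with weights (\ref{eq:W}). Keep $W_i$ and $Z_i$ secret.
\item Compute $\psi_i=\big(\br j^{-\beta}(Ae_j)(V_i)\big)_j$.
\item Fix a finite $\sqrt{\rho/n}$-net $\mathcal N\subset\mathcal U$ of $\mathcal U$. Find probability vectors $\mu_1,\dots,\mu_n$ on $\mathcal N$ that minimize the convex quadratic
\[
J(\mu)=n\Big\|\frac1n\sum_{i=1}^n(\mu_i\phi-\psi_i)\Big\|^2+\frac1n\sum_{i=1}^n\int|y-V_i|^2\mu_i(dy).
\]
\item Draw $Y_i\sim\mu_i$ independently and return $\check X_i=\hat f(Y_i)$, with empirical distribution $\check P$.
\end{enumerate}
Steps 2--4 do not access the confidential data.

To measure the error, let $\mathcal L_\beta$ be the set of functions $l$ such that $l\circ\hat f=\sum_jc_je_j$ on $\mathcal U$ with $\sum_j\br j^{2\beta}|c_j|^2\le1$. Define
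\[
D_\beta(Q,Q')=\sup_{l\in\mathcal L_\beta}|Ql-Q'l| .
\]
If $l\circ\hat f$ has norm at most one in $C^{\lceil\beta\rceil}(B_{R+1})$, then $cl\in\mathcal L_\beta$. To see this, multiply by a smooth cutoff that equals one on $B_R$ and is supported inside $B_{R+1}$, and apply Parseval's identity.

\subsubsection{Theoretical Properties of the Perturbed Estimators}

We begin with the plug-in estimator of \cite{ST}. In the first two theorems the flow is fixed, which amounts to conditioning on an independent training set, and the $X_i$ are i.i.d.\ from $P_X$.

\begin{theorem}\label{thm:plug}
Let $\beta\in\{1,2,3\}$ and $P_X\in\mathcal P(\delta_1)$. For any law of the weights,
\[
\big\{E(\hat P_wl-\hat Pl)^2\big\}^{1/2}\le C\|g\|_\beta\Big\{(1-w)^{(\beta-1)/2}\delta_1+\sqrt{(1-w)/n}\Big\}.
\]
For a constant weight $w<1$ and $\delta_1\le\sqrt{1-w}$, the worst case over $\|g\|_\beta\le1$ and $P_X\in\mathcal P(\delta_1)$ has exactly this order.
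\end{theorem}

The same rate holds in probability for continuously differentiable functions of finitely many averages. No Donsker condition is needed, and the term $\delta_1^2$ is gone. Although \cite{ST} state (\ref{eq:ST}) with one derivative, their proof uses second derivatives and corresponds to $\beta=2$. The lower bound for $\beta=1$ shows that one derivative cannot give (\ref{eq:ST}) uniformly. A third derivative improves $\delta_1\sqrt{1-w}$ to $\delta_1(1-w)$.

We next ask how much can be recovered from the same release by any method. For a constant weight, let
\[
\mathcal R_n=\sup_{\|g\|_\beta\le1}\ \inf_T\ \sup_{P_X\in\mathcal P(\delta_1)}\big\{E(T-\hat Pl)^2\big\}^{1/2},
\]
where $T$ ranges over all randomized functions of $\tilde X_1,\dots,\tilde X_n$.

\begin{theorem}\label{thm:const}
Let $\beta\ge2$ be an integer and $W_i\equiv w<1$. Put
\[
\sigma^2=\frac{1-w}{w},\qquad b=\frac{\sigma}{\sqrt{\log(1/\sigma)}},\qquad r=b^{\beta-1}\min(\delta_1,b).
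\]
For all $\sigma\le c$,
\[
c\min\Big(r,\frac1{\sigma\sqrt n}\Big)-\frac\sigma{\sqrt n}\ \le\ \mathcal R_n\ \le\ C\Big(r+\frac\sigma{\sqrt n}\Big).
\]
In particular, if $w\to1$, then $\sqrt n\,\mathcal R_n\to0$ if and only if $\sqrt n\,r\to0$.
\end{theorem}

At $1-w\asymp n^{-2/d}$ and $\beta\ge d/2$, equivalence is therefore possible even with an inconsistent flow. The theorem also exposes a barrier. If the flow error exceeds $n^{-1/2}$ by a power of $n$, equivalence forces $1-w$ to be polynomially small, whatever the value of $\beta$. Random weights remove this barrier.

\begin{theorem}[Main theorem]\label{thm:main}
Use the weights (\ref{eq:W}). Parts (a) and (b) hold for every dataset and every flow, with expectations taken over the randomness of the algorithm.
\begin{enumerate}
\item[(a)] If $\|g\|_{2k}<\infty$, then $\tilde\theta=n^{-1}\sum_i(Ag)(V_i)$ satisfies
\[
E\tilde\theta=\hat Pl,\qquad E(\tilde\theta-\hat Pl)^2\le C\|g\|_{2k}^2\,\frac\rho n\cdot\frac1n\sum_{i=1}^n\br{U_i}^{2\kappa+2k}.
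\]
\item[(b)] If the records lie in $\mathcal X$, $\mathcal U\subset B_R$ and $\beta>2k+d/2$, then Algorithm 1 satisfies
\[
E\,D_\beta(\check P,\hat P)^2\le\frac{C\rho}n,\qquad \frac1n\sum_{i=1}^nE|Y_i-U_i|^2\le C\rho .
\]
\item[(c)] In (b), let $a=t$, let $\beta$ be an integer, and let the $X_i$ be i.i.d.\ from $P_X$. Suppose $R$ and the norm of $\hat f$ in $C^\beta(B_{R+1})$ are bounded uniformly in $n$. Suppose $\theta$ is Lipschitz on the laws on $\mathcal X$ near $P_X$, for the distance $\sup\{|Ql-Q'l|:\|l\|_{C^\beta(\mathbb R^d)}\le1\}$. Then
\begin{equation}\label{eq:main}
\theta(\check P)-\theta(\hat P)=O_p\Big(\sqrt{\frac{1-w}{n}}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Thus equivalence holds whenever $w\to1$, however slowly. The error (\ref{eq:main}) has the order that the original method would have with a perfect flow. Since (a) and (b) hold for every flow, the theorem also covers a flow trained on the same records, a dependence that \cite{ST} set aside.

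With $k=1$, part (a) needs only two derivatives. Part (c) covers smooth functions of moments. By the implicit function theorem it also covers roots of smooth estimating equations with a nonsingular Jacobian, such as linear and logistic regression.

Shen and Tian ask how to quantify the gap between the two analyses from the synthetic data alone. Applying (a) to $g^2$ gives an answer for $\tilde\theta$: the statistic $n^{-2}\sum_i\{(Ag)^2-A(g^2)\}(V_i)$ is exactly unbiased for $E(\tilde\theta-\hat Pl)^2$.

\subsubsection{Privacy Protection}

\begin{definition}
A Markov kernel $Q$ is $(\epsilon,\delta)$-Local DP if $Q(S\mid x)\le e^\epsilon Q(S\mid x')+\delta$ for all $x,x'\in\mathcal X$ and all measurable $S$. It is $\epsilon$-Local DP if $\delta=0$. In a sequentially interactive mechanism, the kernel applied to $X_i$ may depend on the earlier reports. Reports take values in standard Borel spaces.
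\end{definition}

As in \cite{ST}, the guarantee concerns the perturbation for a given flow. It does not protect records used to train that flow. Because Theorem~\ref{thm:main} requires no accuracy, the flow can now be chosen without confidential data.

\begin{theorem}\label{thm:priv}
Let $\mathcal U\subset B_R$ and use the weights (\ref{eq:W}).
\begin{enumerate}
\item[(a)] If $2k>d$, then $X_i\mapsto\tilde X_i$ is $\epsilon$-Local DP with
\[
e^\epsilon=1+C_0\,t^{-d/2}/a,\qquad C_0=e^{R^2/2}E(1+1/G)^{d/2}<\infty .
\]
\item[(b)] For every $k\ge1$ and $\delta\in(0,1)$, it is $(\epsilon,\delta)$-Local DP with $e^\epsilon=1+e^{R^2/2}(2/t)^{d/2}\delta^{-d/(2k)}/a$.
\end{enumerate}
\end{theorem}

For $a=t$, part (a) gives $\epsilon\le\frac{d+2}2\log\frac1{1-w}+C$. A constant weight has $\epsilon$ of order $1/(1-w)$ and needs $\delta>0$. The next theorem shows that our exchange rate between privacy and error is the best possible.

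\begin{theorem}\label{thm:opt}
\begin{enumerate}
\item[(a)] Let $\mathcal U\subset B_R$, $\beta>\max(d,3/2)$, $k=\lfloor d/2\rfloor+1$ and $\epsilon>0$. There is an $\epsilon$-Local DP version of Algorithm 1, in which each report also carries one randomized bit and data-independent labels, such that for every dataset in $\mathcal X$,
\[
E\,D_\beta(\check P,\hat P)^2\le\frac Cn\cdot\frac{e^{-2\epsilon/(d+2)}}{(1-e^{-\epsilon})^2}.
\]
If $\beta>2k+d/2$, Algorithm 1 itself achieves this.
\item[(b)] Let the $X_i$ be i.i.d.\ from a law $P_X$ on $\mathcal X$ with a bounded Lebesgue density, and let $\bar X$ be their mean. Take any sequentially interactive $\epsilon$-Local DP mechanism and any estimator $T$ based on its reports. Both may depend on $P_X$. Then
\[
E|T-\bar X|^2\ge c(P_X)\,\frac{e^{-2\epsilon/(d+2)}}n,\qquad c(P_X)>0.
\]
Moreover, $T-\bar X=o_p(n^{-1/2})$ implies $\epsilon_n\to\infty$.
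\end{enumerate}
\end{theorem}

For a smooth flow, the coordinate functions are multiples of members of $\mathcal L_\beta$. So if $\mathcal X$ has nonempty interior, the two bounds match for all $n$ and all $\epsilon\ge1$. Reproducing every smooth statistic then costs only a constant factor more than reproducing the sample mean. Independent training data cannot help, since (b) allows $P_X$ to be known.

For $\epsilon\le1$, part (a) has the known order $(n\epsilon^2)^{-1}$, and the root-$n$ rate is known to fail for $\beta<d$ \cite{ACLS}. The new range is $\epsilon\to\infty$, which is where equivalence occurs.

\subsubsection{Meta Analysis}

Suppose $K$ studies, each with at least $n$ records, are perturbed independently. Assume that the norms and latent moments in Theorem~\ref{thm:main}(a) are uniformly bounded. Let $\hat\theta_s$ be the average of $l$ in study $s$, let $\tilde\theta_s$ be its corrected version, and let the pooling weights $0\le c_s\le C/K$ not depend on the injected noise. Given the data, the errors $\tilde\theta_s-\hat\theta_s$ are independent and centered. Hence
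\[
K\,E\Big\{\sum_{s=1}^Kc_s(\tilde\theta_s-\hat\theta_s)\Big\}^2\le\frac{C\rho}n .
\]
As $n\to\infty$, the pooled estimates therefore differ by $o_p(K^{-1/2})$, even at fixed $\epsilon$ and with no restriction on $K$.

\section{Comparison of the Guarantees}

The table lists sufficient conditions for equivalence. The first four rows use $1-w\asymp n^{-2/d}$ and $\delta=n^{-2}$. The last row has $\delta=0$.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
Result & Estimator & Derivatives of $g$ & Required flow error & $\epsilon$\\
\midrule
Theorem 1 of \cite{ST} & plug-in & $2$ & $o(n^{-1/4}\wedge n^{1/d-1/2})$ & $O(n^{2/d})$\\
Theorem \ref{thm:plug} & plug-in & $3$ & $o(n^{2/d-1/2})$ & $O(n^{2/d})$\\
Theorem \ref{thm:const} & corrected & $\max(2,\lceil d/2\rceil)$ & no condition & $O(n^{2/d})$\\
Theorem \ref{thm:main}(a), $k=1$ & corrected & $2$ & no condition & $O(\log n)$\\
Theorem \ref{thm:opt}(a) & plug-in on $\check P$ & $d+1$ & no condition & any $\epsilon_n\to\infty$\\
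\bottomrule
\end{tabular}
\end{center}

\section{Discussion}

The dependence of Latent Noise Injection on an accurate flow comes from its constant weight. Gaussian noise of a fixed size destroys fine-scale information, which the flow must then supply. A random weight preserves enough of that information for exact correction, while the atom at zero gives pure Local DP.

Some limitations remain. The constants grow quickly with $d$ and $R$, and the net in Algorithm 1 is exponentially large in $d$, although the estimator in Theorem~\ref{thm:main}(a) needs no net. Our results are theoretical, and we report no experiments. Like (\ref{eq:ST}), they exclude discontinuous influence functions such as those of quantiles. The lower bound in Theorem~\ref{thm:opt} concerns pure Local DP, and the range $1<\beta\le3/2$ in dimension one is left open.

\appendix
\section{Appendix}

\subsection{Basic Lemmas}

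Throughout, $V=\sqrt W\,u+\sqrt{1-W}\,Z$ for a fixed $u\in\mathbb R^d$.

\begin{lemma}\label{lem:step}
For any law of $W$ and $s\in\{0,1,2\}$,
\begin{align}
E|g(V)-g(u)|^2&\le C(1-w)\|g\|_1^2\br u^{2\kappa+2},\label{eq:var}\\
|Eg(V)-g(u)|&\le C(1-w)^{s/2}\|g\|_s\br u^{\kappa+2}.\label{eq:mean}
\end{align}
If $P_X\in\mathcal P(\delta_1)$ and $h\in C^1$ satisfies $|\nabla h(u)|\le H\br u^{\kappa+2}$ for all $u$, then
\begin{equation}\label{eq:couple}
|Eh(U)-\gamma h|\le CH\delta_1 .
\end{equation}
\end{lemma}

\begin{proof}
Since $1-\sqrt W\le1-W$, we have $|V-u|\le\sqrt{1-W}\br u\br Z$ and $|EV-u|\le(1-w)|u|$. Every $y$ on the segment from $u$ to $V$ has $\br y\le\br u\br Z$. The mean value theorem now gives (\ref{eq:var}), and hence (\ref{eq:mean}) for $s=1$. The case $s=0$ is immediate. The case $s=2$ is Taylor's formula at $u$ with a second-order remainder.

For (\ref{eq:couple}), apply the Cauchy--Schwarz inequality to $|h(U)-h(Z_0)|\le H|U-Z_0|(\br U+\br{Z_0})^{\kappa+2}$.
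\end{proof}

\begin{lemma}\label{lem:osc}
Let $\lambda\ge1$ and $0\le\alpha\le\min(1/2,\delta_1\lambda/4)$. Suppose $U$ has density $1+\alpha\sin(\lambda u_1)$ with respect to $\gamma$. Then $P_X\in\mathcal P(\delta_1)$. For a constant weight, the perturbed code has $\gamma$-density
\[
1+\alpha e^{-(1-w)\lambda^2/2}\sin(\sqrt w\,\lambda v_1).
\]
\end{lemma}

\begin{proof}
The moment bound holds because the density is at most $2$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The first coordinate of $U$ has distribution function $\Phi+F$, where $F(x)=\alpha\int_{-\infty}^x\sin(\lambda y)\varphi(y)\,dy$ and $F(\infty)=0$. Integrating by parts over $(-\infty,x]$ for $x\le0$, and over $[x,\infty)$ for $x>0$, gives $|F(x)|\le2\alpha\varphi(x)/\lambda$.

As $s$ runs over $[0,1]$, each quantile of $\Phi+sF$ moves at speed $|F|/(\varphi+sF')\le4\alpha/\lambda\le\delta_1$. The quantile coupling in the first coordinate therefore has $|U-Z_0|\le\delta_1$.

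When the input code has law $\gamma$, the input and output codes are exchangeable. So the output density at $v$ equals $1+\alpha E\sin\{\lambda(\sqrt w\,v_1+\sqrt{1-w}\,Z')\}$ with $Z'\sim N(0,1)$, which is the stated expression.
\end{proof}

\begin{lemma}[Exact inversion]\label{lem:inv}
For the weights (\ref{eq:W}) and $\|g\|_{2k}<\infty$, we have $E(Ag)(V)=g(u)$ and
\[
\big\{E|(Ag)(V)-g(u)|^2\big\}^{1/2}\le C\br u^{\kappa+k}\Big\{\sqrt{t+a}\,\|g\|_1+a\|g\|_0+(1+a)\sum_{s=1}^kt^s\|g\|_{2s}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\mathsf P_sh(u)=Eh(e^{-s}u+\sqrt{1-e^{-2s}}\,Z)$ be the Ornstein--Uhlenbeck semigroup, and let $\mathsf Kh=\int_0^\infty e^{-s}\mathsf P_{ts}h\,ds$. Suppose $h\in C^2$ has polynomially bounded derivatives up to order two. Then $\frac d{ds}\mathsf P_sh=\mathsf P_sLh$ by Dynkin's formula, and $\gamma Lh=0$ by integration by parts. Therefore
\[
\mathsf K(I-tL)h=-\int_0^\infty\frac d{ds}\big(e^{-s}\mathsf P_{ts}h\big)\,ds=h .
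\]
Applying this $k$ times gives $\mathsf K^k(I-tL)^kg=g$. Since $G$ is a sum of $k$ independent standard exponential variables, $E\mathsf P_{tG}=\mathsf K^k$.

It follows that the mean of $(Ag)(V)$ is $(1+a)g(u)-a\gamma g$ given $W>0$. Given $W=0$ it is $\gamma Ag=\gamma g$. Averaging with weights $1/(1+a)$ and $a/(1+a)$ gives $g(u)$.

For the second claim, write
\[
(Ag)(V)-g(u)=\{g(V)-g(u)\}+a\{g(V)-\gamma g\}+(1+a)\sum_{s=1}^k\binom ks(-t)^sL^sg(V).
\]
Bound the first term by (\ref{eq:var}) and $1-w\le a+2kt$. For the others use $\br V\le\br u\br Z$ and $|L^sg(v)|\le C\|g\|_{2s}\br v^{\kappa+s}$. The latter holds because $L^s$ has order $2s$ and polynomial coefficients of degree at most $s$.
\end{proof}

\begin{lemma}[Calibration]\label{lem:cal}
Let $\beta>1+d/2$, and fix $U_1,\dots,U_n\in\mathcal U\subset B_R$. Let $V_i$ be given by (\ref{eq:mech}) and (\ref{eq:W}). Suppose the pairs $(V_i,\psi_i)\in\mathbb R^d\times\ell^2$ are independent, with
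\[
E\psi_i=\phi(U_i),\qquad E\|\psi_i-\phi(U_i)\|^2\le C\rho .
\]
Then Steps 3 and 4 of Algorithm 1 give both conclusions of Theorem~\ref{thm:main}(b).
\end{lemma}

\begin{proof}
The map $\phi$ is Lipschitz on $\mathbb R^d$, since $\sum_j\br j^{2-2\beta}<\infty$. Put $\mathcal E=n^{-1}\sum_i\{\psi_i-\phi(U_i)\}$. By independence, $E\|\mathcal E\|^2\le C\rho/n$. Also $E|V_i-U_i|^2\le C(1-w)\le C\rho$.

Let $J^*$ be the minimum of $J$. Point masses at the net points nearest to the $U_i$ are feasible, so
\[
J^*\le2n\|\mathcal E\|^2+\frac2n\sum_i|V_i-U_i|^2+C\rho,\qquad\text{and hence}\qquad EJ^*\le C\rho .
\]
Given the reports, $n^{-1}\sum_i|Y_i-V_i|^2$ has mean at most $J^*$. This proves the bound on $|Y_i-U_i|$.

By the Cauchy--Schwarz inequality, $D_\beta(\check P,\hat P)$ is at most
\[
\Big\|\frac1n\sum_i\{\phi(Y_i)-\phi(U_i)\}\Big\|\le\Big\|\frac1n\sum_i\{\phi(Y_i)-\mu_i\phi\}\Big\|+\sqrt{J^*/n}+\|\mathcal E\|.
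\]
Given the reports, the summands in the first term on the right are independent and centered. That term therefore has conditional mean square at most $n^{-2}\sum_i\int\|\phi(y)-\phi(V_i)\|^2\mu_i(dy)\le CJ^*/n$. Squaring and taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plug}}

The difference $\hat P_wl-\hat Pl$ is the average of the i.i.d.\ variables $g(V_i)-g(U_i)$. By (\ref{eq:var}), its variance is at most $C\|g\|_1^2(1-w)/n$. Its mean is $Eh(U)$, where $h(u)=Eg(V)-g(u)$. Since the perturbation preserves $\gamma$, we have $\gamma h=0$. Moreover,
\[
\nabla h(u)=\{E\nabla g(V)-\nabla g(u)\}-E\{(1-\sqrt W)\nabla g(V)\}.
\]
Apply (\ref{eq:mean}) with $s=\beta-1$ to each component of $\nabla g$. The last term is at most $C(1-w)\|g\|_1\br u^\kappa$. Thus
\[
|\nabla h(u)|\le C\|g\|_\beta(1-w)^{(\beta-1)/2}\br u^{\kappa+2},
\]
and (\ref{eq:couple}) gives the upper bound.

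For sharpness of the first term, use Lemma~\ref{lem:osc} with $\lambda=(1-w)^{-1/2}$ and $\alpha=\delta_1\lambda/4$. Take $g(u)=\lambda^{-\beta}\sin(\lambda u_1)$, so that $\|g\|_\beta\le1$. For $Z'\sim N(0,1)$ we have $E\sin^2(xZ')=(1-e^{-2x^2})/2$. By the Cauchy--Schwarz inequality, the bias has absolute value
\[
\alpha\lambda^{-\beta}\big|E\sin^2(\lambda Z')-e^{-1/2}E\sin(\lambda Z')\sin(\sqrt w\lambda Z')\big|\ge\alpha\lambda^{-\beta}\,\frac{1-e^{-2}-e^{-1/2}}2=c\,\delta_1(1-w)^{(\beta-1)/2}.
\]

For the second term, let $U_i\sim\gamma$. The perturbation multiplies Hermite polynomials of degree $m$ by $w^{m/2}$. Hence $E\{g(V_i)-g(U_i)\}^2\ge2(1-\sqrt w)\mathrm{Var}_\gamma(g)\ge(1-w)\mathrm{Var}_\gamma(g)$ for every $g\in L^2(\gamma)$. Take $g(u)=\sin u_1$. \qed

\subsection{Proof of Theorem \ref{thm:const}}

We take $\sigma\le1/e$, so that $\sigma^2\le b\le\sigma$ and $w\ge1/2$.

\medskip\noindent\emph{Upper bound.} Let $\|g\|_\beta\le1$. Choose real Schwartz functions $\zeta,\omega$ with compactly supported Fourier transforms, such that $\hat\zeta=1$ near the origin and $\hat\omega=1$ on the support of $\hat\zeta$. Put $C_1=\int|\Delta\omega(y)|\br y^\kappa dy$ and $h=\sqrt{C_1}\,b$. For small $\sigma$ we have $h\le1$. Write $\zeta_h=h^{-d}\zeta(\cdot/h)$, define $\omega_h$ likewise, and set $g_1=g-\zeta_h*g$.

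The function $\zeta$ has integral one, and all its moments of positive order vanish. Taylor's formula therefore gives
\begin{equation}\label{eq:jackson}
|g_1(u)|\le Cb^\beta\br u^\kappa,\qquad|\nabla g_1(u)|\le Cb^{\beta-1}\br u^\kappa .
\end{equation}
Let $\Lambda$ be the Schwartz function with Fourier transform $\hat\zeta(h\xi)e^{\sigma^2|\xi|^2/2}$, and define
\[
T=\frac1n\sum_{i=1}^n(\Lambda*g)(V_i/\sqrt w)+\gamma g_1 .
\]
Here $V_i/\sqrt w=U_i+\sigma Z_i$, and $E(\Lambda*g)(u+\sigma Z)=(\zeta_h*g)(u)$. So $T-\hat Pl$ has mean $\gamma g_1-Eg_1(U)$. By (\ref{eq:jackson}) and (\ref{eq:couple}), this is at most $Cr$ in absolute value.

For the variance, expand the exponential. This gives a series that converges in the Schwartz space:
\[
\Lambda-\zeta_h=\sum_{m\ge1}\frac{(-\sigma^2/2)^m}{m!}\,(\Delta\omega_h)^{*(m-1)}*\Delta\zeta_h .
\]
Since $\br{u-y}\le\br u\br y$, convolution with $\Delta\omega_h$ multiplies $\|\cdot\|_0$ by at most $C_1h^{-2}=b^{-2}$. Also $\|\Delta\zeta_h*g\|_0=\|\zeta_h*\Delta g\|_0\le C$. Therefore
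\[
\|\Lambda*g-g\|_0\le C\sigma^2e^{\sigma^2/(2b^2)}+Cb^\beta=C\sigma^{3/2}+Cb^\beta\le C\sigma .
\]
In addition, $|g(u+\sigma Z)-g(u)|\le C\sigma\br u^\kappa\br Z^{\kappa+1}$. Thus the i.i.d.\ terms $(\Lambda*g)(U_i+\sigma Z_i)-g(U_i)$ have second moment at most $C\sigma^2$, and $T-\hat Pl$ has variance at most $C\sigma^2/n$.

\medskip\noindent\emph{Lower bound.} Let $\lambda=2\sqrt{2\beta+1}/b$. Since $1-w\ge\sigma^2/2$, we have $e^{-(1-w)\lambda^2/2}\le\sigma^{2\beta+1}$. Take $g(u)=\lambda^{-\beta}\sin(\lambda u_1)$, and compare the latent law $\gamma$ with the law in Lemma~\ref{lem:osc} for
\[
\alpha=\min\Big\{\frac12,\ \frac{\delta_1\lambda}4,\ \frac1{2\sqrt n\,\sigma^{2\beta+1}}\Big\}.
\]
For one released record, the $\chi^2$ divergence between the two laws is at most $1/(4n)$. For the whole release it is at most $e^{1/4}-1<1$, so the total variation distance is at most $1/2$.

The two values of $P_Xl$ differ by
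\[
\tau=\alpha\lambda^{-\beta}\,\frac{1-e^{-2\lambda^2}}2\ge c\min\Big(r,\frac1{\sigma\sqrt n}\Big),
\]
where we used $b\ge\sigma^2$. For any $T$, one of the two laws therefore gives $|T-P_Xl|\ge\tau/2$ with probability at least $1/4$. Under that law, $\{E(T-P_Xl)^2\}^{1/2}\ge\tau/4$. Finally, $\{E(\hat Pl-P_Xl)^2\}^{1/2}\le\lambda^{-\beta}/\sqrt n\le\sigma/\sqrt n$, and the triangle inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

(a) By Lemma~\ref{lem:inv}, the variables $(Ag)(V_i)-g(U_i)$ are centered, and they are independent. Since $t\le1$, the expression in braces in that lemma is at most $C\sqrt\rho\,\|g\|_{2k}$. Summing the variances gives the claim.

(b) We have $\|e_j\|_s\le C\br j^s$ for $s\le2k$. Lemma~\ref{lem:inv} therefore gives $E\psi_i=\phi(U_i)$ and
\[
E\|\psi_i-\phi(U_i)\|^2\le C\rho\sum_{j\in\mathbb Z^d}\br j^{4k-2\beta}\le C\rho .
\]
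Now apply Lemma~\ref{lem:cal}.

(c) Denote the distance in the statement by $D^*$. The chain rule and the remark after the definition of $D_\beta$ give $D^*\le C'D_\beta$, with $C'$ free of $n$. By (b) and $\rho\le6(1-w)$, we get $D^*(\check P,\hat P)=O_p(\sqrt{(1-w)/n})$. Also $D^*(\hat P,P_X)\to0$ almost surely, since $D^*$ is at most a multiple of the bounded Lipschitz distance. So, with probability tending to one, both $\hat P$ and $\check P$ lie in the neighborhood where $\theta$ is Lipschitz. \qed

\subsection{Proof of Theorem \ref{thm:priv}}

Since $\hat f$ is fixed, it suffices to consider $u\mapsto V$. Given $W<1$, the density of $V$ with respect to $\gamma$ is
\[
(1-W)^{-d/2}\exp\Big\{\frac{|v|^2}2-\frac{|v-\sqrt Wu|^2}{2(1-W)}\Big\}=(1-W)^{-d/2}\exp\Big\{\frac{|u|^2}2-\frac{|u-\sqrt Wv|^2}{2(1-W)}\Big\}.
\]
This is at most $(1-W)^{-d/2}e^{R^2/2}$. From $1-e^{-x}\ge x/(1+x)$ we get $(1-e^{-2tG})^{-1}\le(1+1/G)/t$. Hence, for every $u\in B_R$ and every Borel set $S$,
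\[
\frac a{1+a}\,\gamma(S)\le\mathbb P(V\in S)\le\frac{a+C_0t^{-d/2}}{1+a}\,\gamma(S).
\]
The density of $G$ is at most $x^{k-1}/(k-1)!$, so $C_0<\infty$ when $2k>d$. The ratio of the two bounds proves (a).

For (b), note that $\mathbb P(G<\delta^{1/k})\le\delta$, and that $1+1/G\le2\delta^{-1/k}$ outside this event. The upper bound therefore holds with an additional $\delta$ and with $C_0$ replaced by $e^{R^2/2}2^{d/2}\delta^{-d/(2k)}$. \qed

\subsection{Proof of Theorem \ref{thm:opt}}

\emph{Part (a).} Put $\epsilon_0=\min(1,\epsilon/2)$, $\epsilon_1=\epsilon-\epsilon_0$, and
\[
t=e^{-2\epsilon_1/(d+2)},\qquad a=\frac{C_0t}{1-e^{-\epsilon_1}},\qquad\eta=\tanh(\epsilon_0/2).
\]
Then $1+C_0t^{-d/2}/a=e^{\epsilon_1}$, so $V$ is $\epsilon_1$-Local DP. Since $\epsilon_1\ge\max(\epsilon-1,\epsilon/2)$,
\[
\rho\le C\,\frac{e^{-2\epsilon/(d+2)}}{(1-e^{-\epsilon})^2}.
\]
If $\beta>2k+d/2$, Theorem~\ref{thm:main}(b) finishes the proof.

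In general $\beta>1+d/2$, so it suffices to construct a vector $\psi$ that meets the hypotheses of Lemma~\ref{lem:cal}. We will use the inequality $t/\eta^2\le C\rho$. It holds for $\epsilon\ge2$ because $\eta$ is then constant, and for $\epsilon<2$ because $a\ge c/\epsilon$ and $\eta\ge c\epsilon$.

\medskip\noindent\emph{The extra bit.} Let $N_0=\lfloor t^{-1/2}/2\rfloor$ and $N=2N_0+1\ge t^{-1/2}/2$. Every $j\in\mathbb Z^d$ can be written uniquely as $j=Nm+j'$ with $m\in\mathbb Z^d$ and $|j'|_\infty\le N_0$. For $m\ne0$ we have $|j|\ge cN|m|$.

Since $\beta>d$, there are probabilities $p_m\propto|m|^{-\beta}$ on $\mathbb Z^d\setminus\{0\}$. For a record with code $u$, draw the following independently of $V$. First draw independent labels $\mathsf m\sim(p_m)$ and $\nu$, uniform on $\{1,\mathrm i\}$. Then draw $B\in\{-1,1\}$ with conditional mean $\eta\,\mathrm{Re}\{\bar\nu e_{N\mathsf m}(u)\}$. Because $(1+\eta)/(1-\eta)=e^{\epsilon_0}$, the report $(\hat f(V),\mathsf m,\nu,B)$ is $\epsilon$-Local DP.

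Put $\xi_0=1$, and $\xi_m=2\nu B\,\mathbf 1\{\mathsf m=m\}/(\eta p_m)$ for $m\neq0$. Then $E\xi_m=e_{Nm}(u)$ for all $m$, and $E|\xi_m|^2=4/(\eta^2p_m)$ for $m\ne0$. Let $\psi$ be the vector whose $j$th coordinate is
\[
\br j^{-\beta}\,\xi_m\,(Ae_{j'})(V),\qquad j=Nm+j'.
\]
By independence and Lemma~\ref{lem:inv}, this coordinate has mean $\br j^{-\beta}e_{Nm}(u)e_{j'}(u)=\br j^{-\beta}e_j(u)$.

\medskip\noindent\emph{The variance.} For $|j'|_\infty\le N_0$ we have $t\br{j'}^2\le C$. So $t^s\|e_{j'}\|_{2s}\le C\min(1,\sqrt t\br{j'})$ for $1\le s\le k$, and Lemma~\ref{lem:inv} gives
\begin{equation}\label{eq:low}
E|(Ae_{j'})(V)-e_{j'}(u)|^2\le C\rho\br{j'}^2 .
\end{equation}
The coordinates with $m=0$ therefore contribute at most $C\rho\sum_j\br j^{2-2\beta}\le C\rho$ to $E\|\psi-\phi(u)\|^2$.

Next we check that $E|(Ae_{j'})(V)|^2\le C$. If $N_0=0$, this holds because $Ae_0=1$. If $N_0\ge1$, then $e^{-\epsilon_1}\le t\le1/4$, so $\rho\le Ct$ and (\ref{eq:low}) applies. The coordinates with $m\ne0$ thus contribute at most
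\[
C\sum_{m\ne0}\frac{N^d(N|m|)^{-2\beta}}{\eta^2p_m}\le\frac{CN^{d-2\beta}}{\eta^2}\sum_{m\ne0}|m|^{-\beta}\le\frac{Ct}{\eta^2}\le C\rho,
\]
where we used $2\beta-d\ge2$. Lemma~\ref{lem:cal} now gives (a).

\medskip\noindent\emph{Part (b).} We may condition on any randomness of the estimator that is independent of the data and the reports. Let $S_1,\dots,S_n$ be the reports. Let $q_i(\cdot\mid x,S_{<i})$ be a jointly measurable density of the $i$th kernel with respect to its average over $x\sim P_X$.

The joint density of records and reports is the product of the $q_i$. Hence, given all reports, the $X_i$ are independent, with laws
\[
\Pi_i(dx)=q_i(S_i\mid x,S_{<i})\,P_X(dx).
\]
By privacy and Fubini's theorem, almost surely there is $m_i>0$ such that $m_iP_X\le\Pi_i\le e^\epsilon m_iP_X$.

Let $v_i$ and $v_0>0$ be the traces of the covariance matrices of $\Pi_i$ and $P_X$. The lower bound on $\Pi_i$ gives $v_i\ge m_iv_0$. The upper bound shows that $\Pi_i$ has Lebesgue density at most $e^\epsilon m_i\|p_X\|_\infty$. It therefore puts mass at most $1/2$ on any ball of radius $c(e^\epsilon m_i\|p_X\|_\infty)^{-1/d}$, so that $v_i\ge c(e^\epsilon m_i\|p_X\|_\infty)^{-2/d}$. Take the geometric mean of these two bounds with exponents $2/(d+2)$ and $d/(d+2)$. This eliminates $m_i$:
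\[
v_i\ge c(P_X)\,e^{-2\epsilon/(d+2)} .
\]
By conditional independence, $E(|T-\bar X|^2\mid S_1,\dots,S_n)\ge n^{-2}\sum_iv_i$. This proves the first claim.

Finally, suppose $\epsilon_n$ is bounded along a subsequence, and work conditionally on the reports. Some coordinate of $\sum_iX_i$ has variance $s^2\ge c'n$, with $c'>0$ deterministic. Let $H$ be that coordinate of $n(\bar X-T)$, and let $\mu$ be its mean. For large $n$ we have $s\ge\operatorname{diam}\mathcal X$, and then
\[
E(H-\mu)^4\le3s^4+(\operatorname{diam}\mathcal X)^2s^2\le4s^4,\qquad EH^4\le8(\mu^4+4s^4)\le32(EH^2)^2 .
\]
The Paley--Zygmund inequality gives $H^2\ge s^2/2$ with probability at least $1/128$. Thus $n|T-\bar X|^2\ge c'/2$ with probability at least $1/128$ along the subsequence, and $T-\bar X$ is not $o_p(n^{-1/2})$. \qed

\end{document}
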